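# Updating the Gaussian graphical model: short proofs of corrected unbiasedness and consistency theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Wieringen, Stam, Peeters and van de Wiel update the ridge precision estimator by shrinking towards the preceding estimate. They state that the associated covariance estimator is asymptotically unbiased for all penalties, and consistent for a class of growing penalties. Both statements are false as printed. We give elementary proofs of corrected versions, for nonrandom penalties $\lambda_k$. For a fixed penalty and a common sample size, two matrix inequalities bound the bias after $k$ updates by a multiple of $k^{-1/2}$, uniformly in the true covariance matrix. For a common sample size and penalties with a positive or infinite limit, the bias vanishes for every covariance matrix precisely when $\sum_k\lambda_k^{-1}=\infty$. For arbitrary sample sizes $n_k$ and penalties bounded away from zero, the estimator is consistent for every covariance matrix precisely when $\sum_k\lambda_k^{-1}=\infty$ and $n_k\lambda_k\to\infty$. No Markov chain theory is used.

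*Keywords:* Asymptotic unbiasedness; Consistency; Coupling; Inverse covariance; Ridge penalty; Shrinkage

## 1. Introduction

Networks are often learned from studies that arrive one after another. In a Gaussian graphical model the observations follow $\mathcal N(0_p,\Sigma)$ with $\Sigma\succ0$, and the network is the support of the precision matrix $\Omega=\Sigma^{-1}$. Given a sample covariance matrix $S$, a target $T\succeq 0$ and a penalty $\lambda>0$, the ridge precision estimator of [15] is

$$
\widehat\Omega(S,T,\lambda)=\Big\{\tfrac12(S-\lambda T)+\big[\lambda I+\tfrac14(S-\lambda T)^2\big]^{1/2}\Big\}^{-1}.
$$

Van Wieringen, Stam, Peeters and van de Wiel [16] let each estimate serve as the target for the next study. Their central results are that the inverse of the resulting estimator is asymptotically unbiased [16, Theorem 2] and, for growing penalties, consistent [16, Theorem 3].

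Here we give a simpler route to these results. It cannot reach the statements as printed, because these are false (Section 4). What we prove, for nonrandom penalties, is the following.

- The stationarity argument of [16] needs a time-homogeneous scheme and a penalty that can be taken out of an expectation. A fixed penalty with a common sample size provides both. In this case asymptotic unbiasedness, with a rate, follows in a few lines (Theorem 1).
- For penalties bounded away from zero, we determine exactly when the estimator is consistent for every $\Sigma$ (Theorem 2). This includes all the growing penalties of [16, Theorem 3].
- For a common sample size and penalties with a positive or infinite limit, we determine exactly when the bias vanishes for every $\Sigma$ (Corollary 1).

The Ledoit–Wolf scheme of [16] is treated as well. All proofs are in Section 6.

### 1.1. Related work

The only earlier arguments for these results that we know are those of [16]. For unbiasedness, they check mixing, drift and uniform integrability conditions from [12] to obtain a stationary density, and then average the estimating equation under it. For consistency, they expand the estimator in $\lambda_k^{-1}$, start it in stationarity, and apply a weak law for weighted averages [7]. The Markov chain approach is carried over to regression in [14].

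The tools used here have precedents. The update is a stochastic proximal point step [2, 3, 13], and $\sum_k\lambda_k^{-1}=\infty$ is the classical step size condition of [11]. Eigenvalue bounds are turned into Frobenius norm contraction, for explicit gradient steps on the Gaussian log-likelihood, in [1, 5]. Running two recursions on the same data is standard; see [4] for strongly convex losses. Exponential drift functions appear in [6, 8], and the hyperbolic cosine of a norm is taken from [10]. The observation that shortens the proof is that the updated estimator obeys a *nonrandom* eigenvalue bound. This bound grows slowly enough to force contraction on every sample path.

## 2. Updating

Let $S_1,S_2,\dots$ be independent, with $S_k$ the average of $n_k$ independent copies of $YY^\top$, where $Y\sim\mathcal N(0_p,\Sigma)$. Unless stated otherwise, the penalties $\lambda_k>0$ and the initial target $T\succeq0$ are nonrandom. The ridge scheme is

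$$
\widehat\Omega_0=T,\qquad \widehat\Omega_k=\widehat\Omega(S_k,\widehat\Omega_{k-1},\lambda_k),\qquad \widehat\Sigma_k=\widehat\Omega_k^{-1},\qquad k\ge1 .
$$

Write $\gamma_k=\lambda_k^{-1}$, and let $\|\cdot\|_F$ and $\|\cdot\|_\infty$ be the Frobenius and spectral norms. For real $x$, the number $\sigma=\frac12x+(\lambda+\frac14x^2)^{1/2}$ is positive and solves $\sigma-\lambda/\sigma=x$. Applying this to the eigenvalues of $S_k-\lambda_k\widehat\Omega_{k-1}$ shows that $\widehat\Omega_k\succ0$ and gives the estimating equation

$$
\widehat\Omega_k-\gamma_k\widehat\Omega_k^{-1}=\widehat\Omega_{k-1}-\gamma_kS_k. \tag{1}
$$

**Theorem 1** (*Asymptotic Unbiasedness, Fixed Penalty*). *Let $\lambda_k=\lambda$ and $n_k=n$ for all $k$. Then, for every $\Sigma$ and all $k\geq1$,*

$$
\|\mathbb E(\widehat\Sigma_k)-\Sigma\|_F\le\big(4+\lambda\|T\|_\infty^2\big)\Big(\frac{p\lambda}{2k}\Big)^{1/2}.
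$$

The proof uses only that the $S_k$ are independent, identically distributed and positive semi-definite, with mean $\Sigma$. The bound involves neither $n$ nor $\Sigma$. For fixed $\lambda$ and bounded $\|T\|_\infty$ it therefore allows the dimension to grow, provided $p=o(k)$.

**Theorem 2** (*Consistency, Ridge*). *Let $\inf_k\lambda_k>0$, and let the sample sizes be arbitrary. Then $\widehat\Sigma_k\xrightarrow{P}\Sigma$ for every $\Sigma$ if and only if*

$$
\sum_{k=1}^\infty\lambda_k^{-1}=\infty\qquad\text{and}\qquad n_k\lambda_k\to\infty. \tag{2}
$$

*Under (2), moreover, $\mathbb E\|\widehat\Omega_k-\Omega\|_F^2\to0$ and $\mathbb E\|\widehat\Sigma_k-\Sigma\|_F\to0$. In particular, both estimators are asymptotically unbiased.*

For growing penalties the second condition in (2) is automatic. The first is then exactly what is missing from the ridge parts of Theorem 3 and Corollary 1 of [16]. Bounded penalties that vary slowly are handled by the next result.

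**Theorem 3** (*Asymptotic Unbiasedness, Varying Penalty*). *Let $n_k=n$ for all $k$. If the $\lambda_k$ are bounded away from zero and infinity and $\lambda_k-\lambda_{k-1}\to0$, then $\mathbb E(\widehat\Sigma_k)\to\Sigma$.*

**Corollary 1** (*Convergent Penalties*). *Let $n_k=n$ for all $k$ and $\lambda_k\to\lambda\in(0,\infty]$. Then $\mathbb E(\widehat\Sigma_k)\to\Sigma$ for every $\Sigma$ if and only if $\sum_k\lambda_k^{-1}=\infty$.*

The second scheme of [16] iterates Ledoit–Wolf shrinkage [9]. It starts from a nonrandom $\widehat\Sigma_{\ell w,0}\succ0$ and sets $\widehat\Sigma_{\ell w,k}=(1-\nu_k)S_k+\nu_k\widehat\Sigma_{\ell w,k-1}$, with nonrandom $\nu_k\in(0,1)$.

**Proposition 1** (*Ledoit–Wolf*). *The estimator $\widehat\Sigma_{\ell w,k}$ is asymptotically unbiased for every $\Sigma$ if and only if $\sum_k(1-\nu_k)=\infty$. It is consistent for every $\Sigma$, and so is its inverse, if and only if in addition $(1-\nu_k)/n_k\to0$.*

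## 3. Why the bias vanishes

Taking expectations in (1) gives

$$
\mathbb E(\widehat\Sigma_k)-\Sigma=\lambda_k\big[\mathbb E(\widehat\Omega_k)-\mathbb E(\widehat\Omega_{k-1})\big]. \tag{3}
$$

Hence there is no need for a limiting distribution. It suffices to compare two consecutive means.

Imagine a second analyst who uses the same initial target but misses the first study. With a fixed penalty and sample size, her estimate at time $k$ has the law of $\widehat\Omega_{k-1}$. The bias is thus $\lambda$ times the expected disagreement between the two analysts. They see the same data from the second study onwards, and these data cancel when their estimating equations are subtracted. What remains is a contraction.

## 4. Complications

Theorem 2 of [16] places no restriction on the positive penalties. Some restriction is needed, for two separate reasons.

### 4.1. Rapidly growing penalties

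Take $T=I$ and $\lambda_k=(k+1)^2$. Since $\sum_k\lambda_k^{-1}<1$, Lemma 1 below gives $\widehat\Sigma_k\succeq3^{-1/2}I$ for all $k$, whatever the data. For $\Sigma=\frac12I$ the estimator is therefore neither asymptotically unbiased nor consistent.

This example also meets the hypotheses of [16, Theorem 3]. These ask that $\gamma_k\gg\gamma_k^2$ eventually, and concern the limit of

$$
\gamma_{k+1}\Big/\sum_{j=1}^k\gamma_j\prod_{i=j+1}^{k+1}(1-\gamma_i).
$$

The value of the limit is omitted in print; the companion condition for the Ledoit–Wolf scheme indicates zero. The denominator equals $(1-\gamma_{k+1})[1-\prod_{i\le k}(1-\gamma_i)]$, which is bounded, so the hypotheses force $\lambda_k\to\infty$. In the example the denominator tends to $\frac12$ and the ratio to zero.

By Proposition 1, the choice $\nu_k=1-(k+1)^{-2}$ likewise refutes the Ledoit–Wolf statements in [16, Theorems 1 and 3].

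### 4.2. Fluctuating penalties and sample sizes

The bias can persist even when the penalties are bounded away from zero and infinity.

**Proposition 2** (*Persistent Bias*). *Let $p=1$ and fix $\Sigma$ and $T$. In each of the following cases $\mathbb E(\widehat\Sigma_k)\not\to\Sigma$.*

(i) *The sample size is common, and $\lambda_k$ alternates between $\varepsilon$ and $1$, for small enough $\varepsilon>0$.*

(ii) *The sample size is common, and the $\lambda_k$ are independent draws from a suitable two-point law, independent of the data.*

(iii) *$\lambda_k=1$ for all $k$, and the sample sizes form a suitable nonconstant sequence.*

So the slow variation, the nonrandom penalties and the common sample size in Theorem 3 cannot simply be dropped.

## 5. Conclusion and discussion

For a fixed penalty and sample size, the asymptotic unbiasedness of the updated ridge covariance estimator follows from an eigenvalue bound and a contraction inequality. The same contraction, applied to the estimator and the true parameter, yields consistency under (2).

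The rate in Theorem 1 cannot be improved uniformly in $\Sigma$. For $T=0$, Lemma 1 gives $\widehat\Sigma_k\succeq(\lambda/2k)^{1/2}I$. Letting $\Sigma\to0$ shows that the bound is sharp up to a factor of four.

We have not classified all penalty sequences for which the bias vanishes. In particular, penalties tending to zero and penalties chosen by cross-validation are not covered. Proposition 2(ii) shows that a result for random penalties needs further assumptions.

## 6. Proofs

Theorem 1 requires only the following lemma.

**Lemma 1.**

(i) *For all $k$, $\|\widehat\Omega_k\|_\infty\le\rho_k$, where $\rho_k^2=\|T\|_\infty^2+2\sum_{j\le k}\gamma_j$.*

(ii) *For $A,B\succ0$ and $\gamma>0$,*

$$
\|(A-\gamma A^{-1})-(B-\gamma B^{-1})\|_F\ge\Big(1+\frac{\gamma}{\|A\|_\infty\|B\|_\infty}\Big)\|A-B\|_F .
$$

**Proof.** (i) Put $x_k=\|\widehat\Omega_k\|_\infty$, and evaluate (1) as a quadratic form at a leading unit eigenvector of $\widehat\Omega_k$. As $S_k\succeq0$, this gives $x_k-\gamma_k/x_k\le x_{k-1}$. Hence $x_k^2\le x_kx_{k-1}+\gamma_k\le\frac12(x_k^2+x_{k-1}^2)+\gamma_k$, that is, $x_k^2\le x_{k-1}^2+2\gamma_k$.

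(ii) With $D=A-B$, the matrix on the left is $D+\gamma A^{-1}DB^{-1}$. Let $\{u_i\}$ and $\{v_j\}$ be orthonormal eigenbases of $A$ and $B$, with eigenvalues $a_i$ and $b_j$. Then $u_i^\top(D+\gamma A^{-1}DB^{-1})v_j=[1+\gamma/(a_ib_j)]\,u_i^\top Dv_j$. Square and sum over $i$ and $j$. □

By (i) and (1), $\widehat\Omega_k$ and $\widehat\Sigma_k$ have finite moments of all orders. In particular, (3) is justified.

**Proof of Theorem 1.** Let $\gamma=\lambda^{-1}$. Define the delayed scheme by $\widetilde\Omega_1=T$ and $\widetilde\Omega_k=\widehat\Omega(S_k,\widetilde\Omega_{k-1},\lambda)$ for $k\ge2$, and put $D_k=\widehat\Omega_k-\widetilde\Omega_k$. Since $\widetilde\Omega_k$ has the law of $\widehat\Omega_{k-1}$, Eq. (3) reads

$$
\mathbb E(\widehat\Sigma_k)-\Sigma=\lambda\,\mathbb E(D_k).
$$

For $k\ge2$, subtract the estimating equations of the two schemes. The right-hand side becomes $D_{k-1}$, and both estimates have spectral norm at most $\rho_k$. Lemma 1(ii) thus gives

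$$
\|D_{k-1}\|_F\ge\Big(1+\frac{\gamma}{\rho_k^2}\Big)\|D_k\|_F\ge\Big(1+\frac{2\gamma}{\rho_k^2}\Big)^{1/2}\|D_k\|_F=\frac{\rho_{k+1}}{\rho_k}\|D_k\|_F .
$$

So $\rho_{k+1}\|D_k\|_F$ is nonincreasing. As $\widehat\Omega_1$ and $T$ both lie between $0$ and $\rho_2I$, its first value is at most $p^{1/2}\rho_2^2$. The bias is therefore at most $\lambda p^{1/2}\rho_2^2/\rho_{k+1}$. Finally, $\lambda\rho_2^2=4+\lambda\|T\|_\infty^2$ and $\rho_{k+1}^2\ge2k/\lambda$. □

The remaining proofs use a standard fact on averaging. If $u_k\ge0$, $w_k\in(0,1)$ and $\sum_kw_k=\infty$, then

$$
u_k\le(1-w_k)u_{k-1}+w_k\varepsilon_k\ \text{ for all }k\quad\Longrightarrow\quad\limsup_k u_k\le\limsup_k\varepsilon_k. \tag{4}
$$

Indeed, once $\varepsilon_k\le\varepsilon$, we have $(u_k-\varepsilon)_+\le(1-w_k)(u_{k-1}-\varepsilon)_+$, and $\prod_k(1-w_k)=0$. Two moment bounds precede the proof of Theorem 2.

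**Lemma 2.** *Let $\Gamma=\sup_k\gamma_k<\infty$ and $\sum_k\gamma_k=\infty$. Then, for some $\theta>0$,*

$$
\limsup_k\,\mathbb E\cosh\big(\theta\|\widehat\Omega_k-\Omega\|_F\big)\le1+\limsup_k\frac{\gamma_k}{\Gamma n_k}.
$$

**Proof.** The matrix $\Xi_k=S_k-\Sigma$ is an average of $n_k$ independent centered matrices with a finite exponential moment. Hence $\mathbb E\|\Xi_k\|_F^4=O(n_k^{-2})$ and, by Jensen's inequality, $\sup_k\mathbb E\exp(2\theta_0\Gamma\|\Xi_k\|_F)<\infty$ for some $\theta_0>0$. By the Cauchy–Schwarz inequality there is a constant $K$ such that

$$
\mathbb E\big[\|\Xi_k\|_F^2\exp(\theta_0\Gamma\|\Xi_k\|_F)\big]\le K/n_k\quad\text{for all }k.
$$

Let $\omega=\|\Omega\|_\infty$, $\theta=\min\{\theta_0,\,1/\omega,\,1/(2\omega K\Gamma)\}$ and $a=\theta/(2\omega)$. Define

$$
V(r)=\cosh(\theta r)-1,\qquad d_k=\|\widehat\Omega_k-\Omega\|_F,\qquad z_k=\|\widehat\Omega_{k-1}-\Omega-\gamma_k\Xi_k\|_F,\qquad u_k=\mathbb EV(d_k).
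$$

Each $u_k$ is finite by Lemma 1(i).

*Contraction.* Subtract $\Omega-\gamma_k\Sigma$ from both sides of (1). Lemma 1(ii) gives $z_k\ge d_k+\gamma_kd_k/[\omega(\omega+d_k)]$. For $r\geq0$ we have $V(r)\le rV'(r)$ and $\theta V(r)\le V'(r)$, so that $(\omega+r)V(r)\le2rV'(r)/\theta$. As $V$ is increasing and convex,

$$
V(z_k)\ge V(d_k)+\frac{\gamma_kd_kV'(d_k)}{\omega(\omega+d_k)}\ge(1+a\gamma_k)V(d_k).
$$

*Noise.* The Hessian of $g(M)=\cosh\|M\|_F$ has eigenvalues $\cosh r$ and $r^{-1}\sinh r$, with $r=\|M\|_F$. Both are at most $g(M)$. Also, $g(M+N)\le e^{\|N\|_F}g(M)$. Taylor's theorem thus yields

$$
g(M+N)\le g(M)+\langle\nabla g(M),N\rangle+\tfrac12\|N\|_F^2e^{\|N\|_F}g(M).
$$

Take $M=\theta(\widehat\Omega_{k-1}-\Omega)$ and $N=-\theta\gamma_k\Xi_k$, which is centered and independent of $M$. With $\varepsilon_k=\gamma_k/(\Gamma n_k)\le1$, and using $K\theta^2\Gamma\le a$, we obtain

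$$
\mathbb EV(z_k)\le u_{k-1}+\tfrac12a\gamma_k\varepsilon_k(1+u_{k-1}).
$$

Together, the two steps give $(1+a\gamma_k)u_k\le(1+\frac12a\gamma_k)u_{k-1}+\frac12a\gamma_k\varepsilon_k$. Now apply (4) with $w_k=a\gamma_k/(2+2a\gamma_k)$. □

**Lemma 3.** *For any penalties and sample sizes, $\sup_k\mathbb E\|\widehat\Sigma_k\|_\infty^2<\infty$.*

**Proof.** Put $m_k=\|\widehat\Sigma_k\|_\infty$ and $s_k=\|S_k\|_\infty$. For $k\ge2$, evaluating (1) at a leading unit eigenvector of $\widehat\Sigma_k$ gives $m_k^{-1}-m_{k-1}^{-1}\ge\gamma_k(m_k-s_k)$. Multiply by $2m_k^3$, and use the arithmetic–geometric mean inequalities $3m_k^2\le m_{k-1}^2+2m_k^3/m_{k-1}$ and $4m_k^3s_k\le3m_k^4+s_k^4$. The result is

$$
m_{k-1}^2-m_k^2\ge\tfrac12\gamma_k(m_k^4-s_k^4).
$$

Hence either $\mathbb Em_k^2\le\mathbb Em_{k-1}^2$ or $(\mathbb Em_k^2)^2\le\mathbb Em_k^4\le\mathbb Es_k^4\le\mathbb E(Y^\top Y)^4$. The claim follows by induction. □

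**Proof of Theorem 2.** Assume (2). Lemma 2 and $\cosh x\ge1+\frac12x^2$ give $\mathbb E\|\widehat\Omega_k-\Omega\|_F^2\to0$. By continuity of inversion, $\widehat\Sigma_k\xrightarrow{P}\Sigma$. By Lemma 3 the $\widehat\Sigma_k$ are uniformly integrable, so they also converge in mean.

Conversely, suppose $\sum_k\gamma_k<\infty$. Then $\rho=\sup_k\rho_k$ is finite and $\widehat\Sigma_k\succeq\rho^{-1}I$ for all $k$. This excludes both consistency and asymptotic unbiasedness whenever $\Sigma$ has an eigenvalue below $\rho^{-1}$.

Finally, suppose $n_k\lambda_k\not\to\infty$. Along some subsequence, $\lambda_k$ is then bounded and $n_k$ is constant. Consistency would imply $S_k=\widehat\Sigma_k-\lambda_k(\widehat\Omega_k-\widehat\Omega_{k-1})\xrightarrow{P}\Sigma$ along it. This is impossible, as these $S_k$ share one nondegenerate law. □

**Proof of Theorem 3.** Delay the penalties too: set $\widetilde\Omega_1=T$ and $\widetilde\Omega_k=\widehat\Omega(S_k,\widetilde\Omega_{k-1},\lambda_{k-1})$ for $k\geq2$. Again $\widetilde\Omega_k$ has the law of $\widehat\Omega_{k-1}$, so the bias equals $\lambda_k\mathbb E(D_k)$ with $D_k=\widehat\Omega_k-\widetilde\Omega_k$. The delayed estimating equation can be written as

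$$
\widetilde\Omega_k-\gamma_k\widetilde\Omega_k^{-1}=\widetilde\Omega_{k-1}-\gamma_kS_k+(\gamma_k-\gamma_{k-1})(S_k-\widetilde\Omega_k^{-1}).
$$

Subtract it from (1), and put $W_k=\|\widehat\Omega_k\|_\infty\|\widetilde\Omega_k\|_\infty$. By Lemma 1(ii),

$$
(1+\gamma_k/W_k)\|D_k\|_F\le\|D_{k-1}\|_F+|\gamma_k-\gamma_{k-1}|\,\|S_k-\widetilde\Omega_k^{-1}\|_F .
$$

The mean of the last term tends to zero by Lemma 3. By Lemma 2 and Hölder's inequality, $\delta_k=\mathbb E\|D_k\|_F$ and $\mathbb E(W_k\|D_k\|_F)$ are bounded. Moreover, $\delta_k^2\le\mathbb E(\|D_k\|_F/W_k)\,\mathbb E(W_k\|D_k\|_F)$ by the Cauchy–Schwarz inequality. Hence $\delta_k+c\delta_k^2\le\delta_{k-1}+o(1)$ for some $c>0$. Taking upper limits gives $\delta_k\to0$. □

**Proof of Corollary 1.** For $\lambda<\infty$ apply Theorem 3, and for $\lambda=\infty$ apply Theorem 2. Necessity was shown in the proof of Theorem 2. □

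**Proof of Proposition 1.** Put $w_k=1-\nu_k$. The bias equals $(\prod_{j\le k}\nu_j)(\widehat\Sigma_{\ell w,0}-\Sigma)$, and the product tends to zero if and only if $\sum_kw_k=\infty$. The mean squared error $u_k=\mathbb E\|\widehat\Sigma_{\ell w,k}-\Sigma\|_F^2$ satisfies

$$
u_k=\nu_k^2u_{k-1}+w_k^2n_k^{-1}\,\mathbb E\|YY^\top-\Sigma\|_F^2 .
$$

As $\nu_k^2\le1-w_k$, the two conditions and (4) give $u_k\to0$. The inverse is then consistent by continuity.

If $\sum_kw_k<\infty$, then $\widehat\Sigma_{\ell w,k}\succeq(\prod_{j=1}^\infty\nu_j)\widehat\Sigma_{\ell w,0}\succ0$, which excludes consistency for small $\Sigma$. If $w_k/n_k\not\to0$, then along a subsequence $n_k$ is constant and $w_k$ is bounded away from zero. There, consistency would force $S_k=w_k^{-1}(\widehat\Sigma_{\ell w,k}-\nu_k\widehat\Sigma_{\ell w,k-1})\xrightarrow{P}\Sigma$, which is impossible. □

**Proof of Proposition 2.** An update with penalty one maps a variance estimate $u$ and a sample variance $s$ to $h(u,s)=\frac12x+(1+\frac14x^2)^{1/2}$, where $x=s-1/u$. This function is increasing in $u$ and strictly convex in $s$. Also, any update with penalty $\lambda_k$ satisfies $\widehat\Sigma_k\le S_k+\lambda_k^{1/2}$.

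(i) By (1), $h-s=(u-s)/(1+uh)$. In particular, $h-s$ has the sign of $u-s$, and therefore

$$
h(u,s)-s<\frac{u-s}{1+us}\qquad\text{for }u\ne s .
$$

The right-hand side is antisymmetric in $(u,s)$, so $\mathbb Eh(S_1,S_2)<\Sigma$. By dominated convergence, $\beta(\varepsilon)=\mathbb Eh(S_1+\varepsilon^{1/2},S_2)-\Sigma$ tends to $\beta(0)<0$ as $\varepsilon\downarrow0$. Whenever $(\lambda_{k-1},\lambda_k)=(\varepsilon,1)$, the bias of $\widehat\Sigma_k$ is at most $\beta(\varepsilon)$, which is negative for small $\varepsilon$.

(ii) Let $\lambda_k=1$ with probability $q$, and $\lambda_k=\varepsilon$ otherwise. Conditioning on the penalties bounds the bias, for $k\ge2$, by $\varepsilon^{1/2}+q^2+q(1-q)\beta(\varepsilon)$. This is negative if first $q$ and then $\varepsilon$ is chosen small.

(iii) By Theorem 2, the estimator is consistent if $n_k=k$ for all but finitely many $k$. We may thus choose $k_1<k_2<\cdots$ inductively, with $n_{k_j}=1$ and $n_k=k$ otherwise, such that $P(|\widehat\Sigma_{k_j-1}-\Sigma|>1/j)<1/j$. Then $\widehat\Sigma_{k_j}$ converges in distribution to $h(\Sigma,Y^2)$. Fatou's lemma and the strict form of Jensen's inequality give

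$$
\liminf_j\mathbb E(\widehat\Sigma_{k_j})\ge\mathbb Eh(\Sigma,Y^2)>h(\Sigma,\Sigma)=\Sigma .\qquad\square
$$
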